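# The Exact High-Dimensional Privacy Curve of Noisy Stochastic Gradient Descent on Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The last-iterate privacy of noisy stochastic gradient descent (SGD) is mostly known through upper bounds, or through Gaussian surrogates of unproved accuracy. We compute it exactly for one-pass noisy SGD on generalized linear models with isotropic features, when sample size and dimension grow proportionally. The loss may be nonconvex, gradients may be clipped, and the adversary may know any fraction $\rho$ of the other records. For all but countably many sample ratios, the whole privacy curve converges to that of a scalar hypothesis test whose two variances solve a forward–backward ODE. We also give a variational formula for the mutual information between the data and the trained model. For least squares, the homogenized-SGD surrogate is exact at $\rho=0$. At $\rho=1$, the adversary of differential privacy, it can understate the privacy loss by an arbitrary amount.

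## 1 Introduction

Noisy SGD is the standard way to train a model under differential privacy (DP) (Dwork et al., 2006). Often only its last iterate is published. In high dimensions, the risk of that iterate is known exactly for many models. Its privacy is not, so only one side of the privacy–utility tradeoff has an exact description.

Lin, Kolaczyk, Smith and Paquette (2025) proposed a way to obtain the other side. For least squares, they replace the algorithm by a diffusion, noisy homogenized SGD (HSGD), and compute the privacy loss of the diffusion. They conjecture that the two processes have asymptotically the same law, and leave open the gap between their privacy losses.

There are two obstacles. First, HSGD averages over the training set, whereas a DP adversary knows all records but one. Second, given the data, the output under a nonlinear loss is a Gaussian vector pushed through $n$ nonlinear maps, and its density has no usable closed form.

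We determine the privacy loss of the algorithm itself. The contributions are:

- **Entropy and mutual information** (Section 3): We prove a variational formula for the entropy of the output given any fraction of the data. It yields the mutual information between data and model to leading order.
- **Exact privacy curve** (Section 4.1): Distinguishing two neighboring datasets reduces to an explicit scalar test. Neither convexity nor a small learning rate is needed.
- **The price of background knowledge** (Sections 3 and 4.1): The adversary's knowledge adds one term to each variance equation of the diffusion. That term is a derivative of the privacy loss of a single record.
- **Scope of the surrogate** (Section 4.2): For isotropic least squares, HSGD gives the right privacy curve against an adversary who knows none of the other records. It is not a valid bound against one who knows them all.

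### 1.1 Related Work

On the utility side, exact risk trajectories of one-pass SGD go back to Saad and Solla (1995); see Collins-Woodfin et al. (2024) for a general theory. Dwork, Tankala and Zhang (2024) and Bombari et al. (2025) find sharp risks of private algorithms in the proportional regime, and control privacy by upper bounds.

On the privacy side, amplification by iteration bounds the last-iterate loss under convexity (Feldman et al., 2018; Altschuler and Talwar, 2022; Ye and Shokri, 2022). Steinke et al. (2024) solve linear losses and propose the answer as a heuristic for other losses. Leemann et al. (2023) analyze membership inference on individual SGD steps. Guarantees for a given dataset are formalized by Wang (2019), and partially informed adversaries by Bassily et al. (2013) and Desfontaines et al. (2019). For the mutual information, Pensia et al. (2018) and Neu et al. (2021) give upper bounds.

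Our entropy computation follows the Hamilton–Jacobi approach to inference of Mourrat (2021). Its closest relatives are the replica formulas for generalized linear and layered models (Barbier et al., 2019; Gabrié et al., 2018). We also borrow the two-sample argument for random projections (Diaconis and Freedman, 1984), the shift coupling of Feldman et al. (2018), and hidden selectors as in Steinke and Zakynthinou (2020). The new ingredients are a concavity identity valid for every loss, equation (10), and a passage from entropies of order $d$ to the order-one privacy loss of one record.

## 2 Background

**Definition 1 (Privacy curve).** For laws $P_1,P_2$ and $\varepsilon\in\mathbb R$, let
$$\Delta(\varepsilon;P_1,P_2)=\sup_A\{P_1(A)-e^\varepsilon P_2(A)\}.$$
This is the smallest additive slack in the DP inequality at level $\varepsilon$. The curve determines the optimal error probabilities of all tests between $P_1$ and $P_2$.

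**Problem Setup.** Given records $z_k=(a_k,b_k)\in\mathbb R^d\times\mathbb R$, one-pass noisy SGD computes
$$x_k=x_{k-1}-\frac{\gamma(k/d)}{d}\Big(g(a_k\cdot x_{k-1},b_k)\,a_k+\delta x_{k-1}+\sigma(k/d)Z_k\Big),\qquad Z_k\sim N(0,I_d),\tag{1}$$
and releases $x_n$. We let $d\to\infty$ with $n/d\to T\in(0,\infty)$.

**Assumption 1.** The records are i.i.d. The feature $a$ is uniform on the sphere of radius $\sqrt d$. The label $b$ is drawn from a fixed kernel given $a\cdot\tilde x$, where $|\tilde x|=1$. We call $(a\cdot\tilde x,b)$ the *mark* of the record, and write $(U^*,b)$, with $U^*\sim N(0,1)$, for its limit.

**Assumption 2.** The function $g(\cdot,b)$ is Lipschitz uniformly in $b$, and $g(0,b)$ has all moments under the limiting mark law. The schedules $\gamma,\sigma$ are continuous and positive on $[0,\infty)$, and $\delta\ge0$. The point $x_0$ is deterministic, with $x_0\cdot\tilde x\to m(0)$ and $|x_0|^2\to m(0)^2+q(0)$.

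Examples are least squares, logistic and Huber regression, and nonconvex single-index losses with Lipschitz derivative. Clipping the per-sample gradient at norm $c\sqrt d$ clips $g$ to $[-c,c]$, so it is covered.

**The Adversary.** The adversary knows the population, the algorithm, and the records $z_{\mathcal S}$ at a deterministic set $\mathcal S$ of positions. We assume $|\mathcal S\cap[1,td]|/d\to\rho t$ for all $t\le T$.

To measure privacy, fix a position $k$, excluded from $z_{\mathcal S}$, and draw two independent candidate records $z^1,z^2$. Let $P_i$ be the conditional law of $(z^1,z^2,x_n)$ given $z_{\mathcal S}$, when $z^i$ occupies position $k$. If all other records are known, $\Delta(\varepsilon;P_1,P_2)$ is the privacy curve of two fixed neighboring datasets, averaged over the differing pair.

## 3 Scalar Reduction: A Forward–Backward System

The risk is governed by the classical equations
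$$\dot m=-\gamma\big(\mathbb E[U^*g(U,b)]+\delta m\big),\qquad \dot q=\beta-2\lambda q,\tag{2}$$
where $U=mU^*+\sqrt q\,G$ with $G$ an independent standard Gaussian, and
$$\lambda=\gamma\big(\mathbb E\,\partial_ug(U,b)+\delta\big),\qquad \beta=\gamma^2\big(\sigma^2+\mathbb E\,g(U,b)^2\big).$$
When $k/d\to t$, we have $x_k\cdot\tilde x\to m(t)$ and $|x_k|^2\to m(t)^2+q(t)$ in probability.

**Definition 2 (Scalar test).** Fix $t$, $v\in[0,q(t)]$ and $w>0$. With independent standard Gaussians $G_0,G_1,G_2$, set
$$M=mU^*+\sqrt{q-v}\,G_0,\quad U=M+\sqrt v\,G_1,\quad O=U+\sqrt w\,G_2,\quad O'=O-\gamma g(U,b).$$
Let $Q$ be the law of $(U^*,b,M,O)$ and $Q'$ that of $(U^*,b,M,O')$. Put $K_t(v,w)=\mathrm{KL}(Q'\|Q)$.

Here $U$ is the model's prediction for a record just before that record is used, and $M$ is the part of $U$ available to the adversary. The variance $v$ is the protection supplied by earlier steps, and $w$ is the protection supplied by later steps.

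Call $(v(\cdot),w(\cdot))$ *admissible* if $v$ is measurable with $0\le v\le q$, and $w$ is Lipschitz, positive before the final time, and satisfies almost everywhere
$$-\dot w=\beta+2\lambda w+2\rho(v+w)^2\,\partial_vK_t(v,w).\tag{3}$$
Its *action* is
$$\frac12\log\big(2\pi e\,w(0)\big)+\int_0^T\Big(\frac{\dot w+\beta-2\lambda v}{2(v+w)}-\rho K_t(v,w)\Big)dt.\tag{4}$$
Let $\mathcal A_\rho(T)$ be the infimum of (4) over admissible pairs with $w(T)=0$.

**Theorem 3.1 (Entropy and Mutual Information).** *For every $T>0$ and $\rho\in[0,1]$, the infimum is attained, and*
$$\frac1d\,h(\sqrt d\,x_n\mid z_{\mathcal S})\to\mathcal A_\rho(T),\qquad \frac1d\,I(z_{\mathcal S};x_n)\to\mathcal A_0(T)-\mathcal A_\rho(T).$$

Call $T$ *regular* if the minimizing path $w$ is unique.

**Theorem 3.2 (Forward–Backward System).** *For every minimizing path $w$, the function $v$ can be chosen continuous on $[0,T)$, positive on $(0,T)$, and such that*
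$$\begin{aligned}\dot v&=\beta-2\lambda v+2\rho(v+w)^2\,\partial_wK_t(v,w),& v(0)&=0,\\ -\dot w&=\beta+2\lambda w+2\rho(v+w)^2\,\partial_vK_t(v,w),& w(T)&=0.\end{aligned}\tag{5}$$
*This $v$ is determined by $w$. For each $\rho$, all but countably many $T$ are regular. For $\rho=0$, every $T$ is regular.*

At $\rho=0$, the equations decouple into the forward and backward variances of a linear diffusion. As a check, let $g$ not depend on $u$. Then $K=\gamma^2\mathbb Eg^2/(2(v+w))$, and the correction removes exactly a fraction $\rho$ of the sampling noise $\gamma^2\mathbb Eg^2$.

## 4 Privacy–Utility Tradeoffs

Equation (2) gives the utility of the algorithm. System (5) gives its privacy.

### 4.1 Privacy Loss

**Theorem 4.1 (Exact Privacy Curve).** *Let $T$ be regular and $k/d\to s\in(0,T)$. Let $Q,Q'$ be the scalar test at $(s,v(s),w(s))$, with $(v,w)$ from Theorem 3.2. For every $\varepsilon\in\mathbb R$,*
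$$\Delta(\varepsilon;P_1,P_2)\longrightarrow\Delta(\varepsilon;\,Q'\otimes Q,\;Q\otimes Q')$$
*in probability over the known records. This remains true if, on both sides, the two marks are conditioned on a fixed event of positive limiting probability.*

*If also $g$ is bounded and $0\le\gamma\,\partial_ug\le c<2$, then the Rényi divergences of every finite order $\alpha>1$ converge in the same sense.*

Conditioning on marks gives the privacy of subpopulations, such as mislabeled records or records with large residuals.

### 4.2 Least Squares and Noisy HSGD

Let $g(u,b)=u-b$, and let $\mathcal P_t=\frac12\mathbb E(U-b)^2$ be the population risk. Put $\bar\gamma=\gamma(2-\gamma)$, $r=v/(v+w)$ and $J=1/(v+w)$.

**Corollary 4.2 (Least Squares).** *Every $T$ is regular for every $\rho$, and (5) becomes*
$$\dot r=\gamma^2\big(\sigma^2+2(1-\rho)\mathcal P_t\big)J,\qquad \dot J=\Big(2\gamma\delta+2(1-\rho)\gamma+\frac{\rho\bar\gamma}{1-\bar\gamma r}\Big)J,\tag{6}$$
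*with $r(0)=0$ and $r(T)=1$. Moreover:*

1. *At $\rho=0$, the limiting curve is that of the neighboring HSGD laws of Lin et al. (2025) with differentiating time $s$.*
2. *At $\rho=1$, with $\gamma,\sigma$ constant, $v=\gamma^2\sigma^2r/\dot r$ and $w=\gamma^2\sigma^2(1-r)/\dot r$. Here*
$$\dot r=c_T+2\gamma\delta r-\log(1-\bar\gamma r),$$
*and the constant $c_T$ is fixed by $r(T)=1$.*
3. *Let $\gamma,\sigma$ be constant, let $b-U^*$ be independent nondegenerate Gaussian noise, and send $\sigma\downarrow0$. The HSGD curve tends to a limit that vanishes as $\varepsilon\to\infty$. The true curve at $\rho=1$ tends to $1$ at every $\varepsilon$.*

## 5 Discussion

Two scalar variances determine the last-iterate privacy of noisy SGD on these models. They agree with the diffusion when the adversary knows no other records. Otherwise, what the output reveals about each known record changes the noise protecting the rest, as recorded in (5). We neither use nor prove the distributional conjecture of Lin et al. For isotropic features, we decide the privacy claim that it was meant to support.

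The results concern typical datasets, so they are not worst-case DP certificates. They assume spherical features, one pass, and a known position of the differing record. General covariance, which Lin et al. allow, remains open. So does the existence of non-regular horizons, at which the privacy curve could jump.

# Supplementary Material: Technical Proofs

## A Proofs for Section 3

We add Gaussian noise of variance $w$ to the iterate and follow its entropy in time. In the limit this entropy solves a Hamilton–Jacobi equation with a concave Hamiltonian, which identifies it with (4). Constants $c,C>0$ do not depend on $d$, and $\varphi_w$ is the centered isotropic Gaussian density of variance $w$.

**Normalization.** Let $\mu_k=\prod_{j\le k}(1-\delta\gamma(j/d)/d)$, and put $y_k=\sqrt d\,x_k/\mu_k$, $y^*=\sqrt d\,\tilde x$ and $e_k=a_k/\sqrt d$. After a sign change of $Z_k$,
$$y_k=y_{k-1}+f_k(e_k\cdot y_{k-1},b_k)\,e_k+\varsigma_kd^{-1/2}Z_k,\tag{7}$$
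where $f_k(u,b)=-\gamma g(\mu_{k-1}u,b)/\mu_k$ and $\varsigma_k=\gamma\sigma/\mu_k$. Write $f,\varsigma,\mu$ for the limits at time $t$.

Divide $m$ by $\mu$, and $q,v,w$ by $\mu^2$. This preserves the scalar test, and subtracts $\log\mu(T)$ from both the action and the normalized entropy. The formulas of Section 3 then hold with $f$ in place of $-\gamma g$, with $\delta=0$, and with
$$\lambda=-\mathbb E\,\partial_uf,\qquad \beta=\varsigma^2+\mathbb Ef^2.$$
Appendices A and B use these coordinates.

Each step of (7) is a *record move* followed by a *noise move*. Both have the form $y^+=y+\zeta e$ with a fresh uniform unit vector $e$. All statements below also apply to runs in which one or two record moves are omitted.

The density of $e\cdot y^*$ converges to $\varphi_1$ and is at most $C\varphi_1$. Given $e\cdot y^*$, the rest of $e$ is uniform on a sphere. This yields the following fact.

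**(P)** Take finitely many vectors of norm $O(\sqrt d)$, including $y^*$. Their projections on $e$ can be coupled, with error tending to zero in probability, to a Gaussian vector whose covariance is their Gram matrix divided by $d$. The marks can be made equal with probability tending to one.

By Grönwall's inequality, $|y_k|^2/d$ and $y_k\cdot y^*/d$ are bounded in every $L^p$, with increments $O(1/d)$. Their martingale parts therefore vanish, and (P) shows that their limit points solve (2). The solution is unique, because $q(t)\ge ct$ and the right side is locally Lipschitz in $(m,\sqrt q)$.

### A.1 The control problem

With $J=1/(v+w)$, define
$$\Phi(t,w,J)=\tfrac J2(\beta-2\lambda v)-\rho K_t(v,w),\qquad B=2\partial_J\Phi,\qquad \mathcal L=\Phi-\tfrac J2B.$$
We regard $B$ and $\mathcal L$ as functions of $(t,v,w)$. Then (3) reads $-\dot w=B$, and the integrand of (4) is $\mathcal L$.

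**Lemma A.1 (Concavity).**

(a) *$\Phi$ is concave in $J$, so $\Phi(t,w,J)=\min_v\{\mathcal L+JB/2\}$. For each $t>0$, either the concavity is strict for all $w$, or $B$ and $\mathcal L$ do not depend on $v$.*

(b) *$B$ and $\mathcal L$ are continuous for $t>0$, and are $C^1$ in $w$ with locally bounded derivatives. The gradient of $K_t$ is locally Lipschitz on $\{v,w>0\}$.*

(c) *$c-Cw\le B\le C(1+w)$ and $|\mathcal L|\le C+C\log(1+1/w)$.*

*Proof.* Let $p(o\mid M,b)$ be the density of $O'$, and let $\Psi=h(O'\mid M,b)-\frac12\log(2\pi e(v+w))$. Gaussian integration by parts gives
$$K+\Psi=\tfrac J2(\mathbb Ef^2-2\lambda v).\tag{8}$$
Since $Jv=1-wJ$, the function $\Phi-\rho\Psi$ is affine in $J$.

We have $\partial_vp=\frac12\partial_M^2p$ and $\partial_wp=\frac12\partial_o^2p$. Given the mark, $M$ has variance $q-v$, so differentiation in $v$ acts under $\mathbb E_{M,b}\int do$ as $\partial_v-\frac12\partial_M^2$. With $\mathsf F=\mathbb E(\partial_M\log p)^2=-\mathbb E\,\partial_M^2\log p$, we obtain
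$$\partial_v\Psi=\tfrac12(\mathsf F-J),\quad \partial_v\mathsf F=-\mathbb E(\partial_M^2\log p)^2,\quad \partial_w\mathsf F=-\mathbb E(\partial_M\partial_o\log p)^2.\tag{9}$$
As $\partial_J=-J^{-2}\partial_v$, the second derivative is a square:
$$\partial_J^2\Psi=-\frac1{2J^4}\,\mathbb E\big(\partial_M^2\log p+J\big)^2\le0.\tag{10}$$

Suppose (10) vanishes at a point with $0<v<q$. Then $M\mapsto p(o\mid M,b)$ is a multiple of a Gaussian density of variance $v+w$. Convolution with $\varphi_v$ is injective, so $(o-u-f(u,b))^2$ is a monic quadratic in $u$ for every $o$. Comparing two values of $o$ shows that $u+f(u,b)$ is affine with slope $\pm1$. Then $\Psi\equiv0$ at this $t$, which proves (a).

Conditionally on $(M,b,O')$,
$$\partial_M\log p=\mathbb E[G_1/\sqrt v\mid\cdot\,]=\mathbb E[(1+\partial_uf)G_2/\sqrt w\mid\cdot\,],\qquad \partial_o\log p=-\mathbb E[G_2/\sqrt w\mid\cdot\,].$$
Differentiating again produces conditional means and covariances. These bound $\partial_M^2\log p$, $\partial_M\partial_o\log p$ and $\partial_o^2\log p$ in $L^2$ by $C/v$, $C/w$ and $C/w$. The second expression for $\partial_M\log p$ shows that $\mathsf F$ is continuous up to $v=0$: approximate $\partial_uf$ in $L^2$ by bounded continuous functions and use dominated convergence. With (9) and the analogous de Bruijn identities in $w$, this gives (b).

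Let $\Gamma_0=1+\operatorname{Lip}f$. The two variables whose conditional mean is $\partial_M\log p$ are orthogonal. Their best convex combination gives $\mathsf F\le1/(v+w/\Gamma_0^2)$. Comparing with Gaussian entropies gives $|\Psi|\le\frac12\log(1+Cv/w)$. Now (c) follows from
$$\begin{aligned}B&=\varsigma^2+(1-\rho)(\mathbb Ef^2+2\lambda w)+\rho(v+w)\big(1-(v+w)\mathsf F\big),\\ \mathcal L&=-(1-\rho)\lambda+\rho\big(\Psi-\tfrac12+\tfrac12(v+w)\mathsf F\big).\qquad\square\end{aligned}$$

By (c), admissible paths with bounded endpoint at time $T$ satisfy $c(T-t)\le w(t)\le C$. So $\mathcal L$ is uniformly integrable along them. By (a), $\mathcal L=\max_J\{\Phi-JB/2\}$ is convex in the velocity $B$, which ranges over a compact interval. The Filippov–Tonelli theorem (Vinter, 2000, Ch. 2) shows that these paths are compact under uniform convergence and that the action is lower semicontinuous. In particular, minima are attained.

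**Lemma A.2 (Uniqueness).** *Let $\mathcal H$ be locally Lipschitz on $[t_0,T]\times(0,\infty)$ and concave in $w$. Suppose that almost everywhere*
$$2\partial_w\mathcal H\in\big[\tfrac1{q+w},\tfrac1w\big],\qquad \partial_t\mathcal H=\Phi(t,w,2\partial_w\mathcal H).\tag{11}$$
*Then $\mathcal H(t,\omega)$ is the minimum of $\mathcal H(t_0,w(t_0))+\int_{t_0}^t\mathcal L$ over admissible pairs with $w(t)=\omega$.*

*Proof.* Call a locally Lipschitz $V$ a subsolution if $\partial_tV\le\mathcal L+B\partial_wV$ almost everywhere, for all $v$. Mollification preserves this up to a locally uniformly small error. By Lemma A.1(a), $\mathcal H$ is a subsolution. Integrating the mollified inequality along a path shows that $\mathcal H\le V$, where $V$ now denotes the minimum.

By Lemma A.1(b,c) and dynamic programming, $V$ is a subsolution. So is
$$V-\psi_1(w)-\psi_2\big((1+w)e^{Ct}\big),$$
provided $\psi_2$ is nondecreasing and $\psi_1$ is nonincreasing and supported where $w$ is small enough that $B\ge0$. Fix a point and a large rectangle containing it. Choose nonnegative penalties that vanish at the point and are large on the lateral sides.

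Subtract also $\eta(1+t)$, shrink the rectangle slightly in time, and mollify. The resulting smooth function $\tilde V$ is a strict subsolution, and lies below $\mathcal H$ on the initial and lateral sides.

Suppose $\mathcal H-\tilde V$ has a negative minimum. At that point the concave function $\mathcal H(t,\cdot)$ is touched from below, so it is differentiable, with $\partial_w\mathcal H=\partial_w\tilde V$. By concavity, $\partial_w\mathcal H$ is jointly continuous at the point. Then (11) gives $\partial_t(\mathcal H-\tilde V)\ge c>0$ almost everywhere nearby. Moving backward in time contradicts minimality. Hence $\mathcal H\ge\tilde V$, and we let $\eta\to0$. $\square$

### A.2 One move of the algorithm

Let $Z$ be an independent standard Gaussian vector. An *observer from step $k_0$* is a filtration
$$\mathcal G_j=\mathcal G_{k_0}\vee\sigma(z_i:i\in\mathcal S,\ k_0<i\le j),$$
where $(y_{k_0},\mathcal G_{k_0})$ is independent of $Z$ and of all later records and noises. A *standard observer* knows only the records in $\mathcal S$, and possibly variables independent of the run.

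For the current state $y$ and field $\mathcal G$, put $Y=y+\sqrt wZ$. Let $p_w$ be its density given $\mathcal G$, and set
$$\mathsf h(w)=-d^{-1}\log p_w(y+\sqrt wZ).$$
Brackets $\langle\cdot\rangle$ average over independent samples $x,x'$ from the posterior law of $y$ given $(Y,\mathcal G)$. Let $\hat y$ and $\Gamma$ be the posterior mean and covariance. We repeatedly use that $(x,Y,\mathcal G)$ and $(y,Y,\mathcal G)$ have the same law.

Define the random variable $v\in[0,q]$ by
$$\chi:=\frac{vw}{v+w}=\min\Big\{\frac{\operatorname{tr}\Gamma}d,\frac{qw}{q+w}\Big\}.$$
Let $\mathcal F$ be generated by $Z$, $\mathcal G$ and the whole past. A superscript $+$ denotes a quantity after one more move.

**Lemma A.3 (One Move).** *The variables $\mathsf h$, $\mathsf h'$ and $d(\mathsf h^+-\mathsf h)$ are bounded in every $L^p$, locally uniformly in $w$. Suppose further that the time tends to $t>0$, that $w$ stays in a compact subset of $(0,\infty)$, and that $\mathbb E\|\Gamma\|_F^2=o(d^2)$. Then the following hold up to $o(1)$ in $L^1$.*

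(a) *$2\mathsf h'(w)=J$.*

(b) *$\mathbb E[d(\mathsf h^+-\mathsf h)\mid\mathcal F]$ equals $\Psi$ for a known record, $\Psi+K$ for an unknown record, and $\varsigma^2J/2$ for a noise move.*

(c) *Take finitely many fresh known records, and for each form the ratio $p_w^+(Y)/p_w(Y)$. Given $\mathcal F$, these ratios, jointly with the marks, are independent copies of $\Lambda=dQ'/dQ$ under $Q$, at $(t,v,w)$.*

*Proof.* Apply the move to $x$ as well, obtaining $x^+=x+\zeta^xe^x$. Use the same record if it is known, and independent randomness otherwise; the brackets also average over this randomness. Then
$$d(\mathsf h^+-\mathsf h)=-\log\langle\exp\Xi\rangle,\qquad \Xi=\frac{|Y-x|^2-|Y-x+\zeta e-\zeta^xe^x|^2}{2w}.\tag{12}$$
The posterior after the move has density $\exp\Xi/\langle\exp\Xi\rangle$ relative to $\langle\cdot\rangle$. Also,
$$2\mathsf h'(w)=\frac1w+\frac{\langle(Y-x)\cdot(Y-y)-|Y-x|^2\rangle}{w^2d}.\tag{13}$$

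*Moments.* Jensen's inequality bounds $\mathsf h$, and (13) bounds $\mathsf h'$. We have $\log\langle\exp\Xi\rangle\ge\langle\Xi\rangle$, which has bounded moments because $e,e^x$ are independent of $(x,y,Y)$.

For the opposite bound, first let the move be known. It does not change the component $Y^\perp$ orthogonal to $e$. Therefore
$$\langle\exp\Xi\rangle=\frac{p_w^+(Y^+)}{p_w(Y)}\le\frac{(2\pi w)^{-1/2}}{p_w(e\cdot Y\mid Y^\perp)}.$$
If $\psi$ is the Cauchy density, $\psi(e\cdot Y)/p_w(e\cdot Y\mid Y^\perp)$ has mean at most one. So the positive part of $\log\langle\exp\Xi\rangle$ has bounded moments. Hiding the move multiplies $p_w^+(Y^+)$ by a variable of mean at most one, which preserves this conclusion.

*Posterior projections.* The normalized products of $x$ with $x$, $Y$ and $y^*$ converge to the same constants as those of $y$. Since $\|\Gamma\|_F=o(d)$, the normalized products of $x-\hat y$ with $Y$, $y^*$, $\hat y$ and $x'-\hat y$ vanish. It follows that $|x-\hat y|^2/d=\operatorname{tr}\Gamma/d+o(1)$. Comparison with the estimator $my^*+\frac q{q+w}(Y-my^*)$ gives $\operatorname{tr}\Gamma/d=\chi+o(1)$.

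Consequently the normalized Gram matrix of $(y^*,y,Y,\hat y)$ is asymptotically the covariance of $(U^*,U,O,\hat U)$, where $\hat U=(wM+vO)/(v+w)$. In particular, (13) equals $(w-\chi)/w^2+o(1)=J+o(1)$. This proves (a).

By (P), we may identify the projections of these four vectors on $e$ with $(U^*,U,O,\hat U)$. Apply (P) also to $x-\hat y$ and $x'-\hat y$. For bounded Lipschitz $\psi$, expanding the square gives
$$\mathbb E\big(\langle\psi(e\cdot(x-\hat y))\rangle-\mathbb E_G\psi(\sqrt\chi G)\big)^2\to0.$$
So the posterior law of $e\cdot x$ approaches $N(\hat U,\chi)$, which is the law of $U$ given $(M,O)$.

*Known record.* Here
$$\exp\Xi=\frac{\varphi_w(O'-e\cdot x-f(e\cdot x,b))}{\varphi_w(O-e\cdot x)}.$$
The relative contribution of $\{|e\cdot x|>R\}$ to $\langle\exp\Xi\rangle$ is its probability under the new posterior. This has mean $\mathbb P(|e\cdot y|>R)$. We may therefore truncate, pass to the limit, and remove the truncation. Thus (12) approaches
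$$\log\varphi_{v+w}(O-M)-\log p(O'\mid M,b),$$
whose conditional mean is $\Psi$. The moment bounds give convergence in $L^1$.

Replacing $O'$ by $O$ gives the likelihood ratio in (c). Truncation shows that it is at least $\Lambda-o(1)$ in probability. Both variables have mean one, and $\Lambda$ is uniformly integrable because $K$ is bounded. Hence their difference vanishes in $L^1$. Fresh records are independent given $\mathcal F$, which proves (c).

*Unknown record or noise.* Now $\Xi$ is a continuous function of $\zeta$ and of
$$\big(e\cdot(Y-x),\ e^x\cdot(Y-x),\ \zeta^x,\ e\cdot e^x\big).$$
The vector $Y-x$ is asymptotically orthogonal to $x$ and $y^*$. So under $\langle\cdot\rangle$ these four entries are asymptotically independent. The first is $N(O-\hat U,\chi)$, the second is $N(0,w)$, and the last is zero.

To truncate, we need the four entries to be tight under the new posterior. There, $(\zeta^x,e^x\cdot(Y^+-x^+))$ has the law of $(\zeta,\sqrt w\,e\cdot Z)$. By data processing,
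$$I(e;x)\le I(e;Y^+,\mathcal G)\le\mathbb E\zeta^2/(2w).$$
The product $e\cdot x$ is tight when $e$ and $x$ are independent, and bounded relative entropy preserves tightness. So all four entries are tight.

Evaluating the Gaussian integrals, the terms in $\zeta^x$ contribute a factor of one, and (12) approaches $J\zeta(O-M)+J\zeta^2/2$. For a record, its conditional mean is $\Psi+K$ by (8). For noise, $\zeta\to\varsigma$ and the mean is $\varsigma^2J/2$. $\square$

### A.3 Passing to the limit

**Lemma A.4 (Limit Equation).** *For any observer, the interpolated functions $(k/d,w)\mapsto\mathsf h_k(w)$ are tight for locally uniform convergence. Every limit $\mathcal H$ almost surely satisfies the hypotheses of Lemma A.2.*

*Suppose a second observer knows in addition a variable $W$ with at most $\exp(\nu d)$ values. Then, for any joint limit, $\mathcal H-\mathcal H^W$ almost surely lies in $[0,\nu]$ and is nonincreasing in $w$.*

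*Proof.* Tightness follows from the moment bounds and Kolmogorov's criterion.

Let $\bar{\mathsf h}=\mathbb E_Z\mathsf h$. The Gaussian Poincaré inequality gives $\mathbb E(\mathsf h-\bar{\mathsf h})^2\le1/d$. For an event $A\in\sigma(y,\mathcal G,W)$, write $h_A$ for entropy under $\mathbb P(\cdot\mid A)$. Then
$$0\le\mathbb E[d\,\bar{\mathsf h}(w)\mid A]-h_A(Y\mid\mathcal G)\le\log\big(1/\mathbb P(A)\big),$$
since the difference is the relative entropy caused by conditioning on $A$. The same holds for the second observer.

Under $\mathbb P(\cdot\mid A)$, the entropy is concave in $w$. Also $I(W;Y\mid\mathcal G)$ lies in $[0,\nu d]$ and is nonincreasing in $w$. If a limit violated one of the corresponding inequalities with positive probability, take $A$ to be the event that the $Z$-averaged functions violate it by a fixed margin. The display then gives a contradiction.

It remains to prove (11). Fix a compact interval $\Omega\subset(0,\infty)$. The standard Gaussian-channel identity $\partial_w\mathbb E\operatorname{tr}\Gamma=w^{-2}\mathbb E\|\Gamma\|_F^2$ gives
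$$\int_\Omega\mathbb E\|\Gamma\|_F^2\,dw\le Cd.\tag{14}$$
So at every move, Lemma A.3 applies outside a set of $w$ of vanishing measure.

Differentiating (13) and dropping a negative variance term gives $\mathsf h''\le C(1+\langle|y-x|^2+|Z|^2\rangle/d)$. Together with the bound on $\mathsf h'$, this yields $\mathbb E\int_\Omega|\mathsf h''|\le C$. Hence
$$\mathbb E\int_\Omega\Big|\mathsf h'(w)-\frac{\mathsf h(w+\eta)-\mathsf h(w)}\eta\Big|\,dw\le C\eta.\tag{15}$$

Sum Lemma A.3(b) over the moves between two times. The martingale part is $O(d^{-1/2})$. By Lemma A.3(a) and (15), we may replace $J$ by twice the difference quotient, projected onto $[1/(q+w),1/w]$. Let $d\to\infty$ and then $\eta\to0$. Known records have density $\rho$, so the drift becomes
$$\varsigma^2J/2+\Psi+(1-\rho)K=\Phi.$$
This gives (11) in integrated form, and with it the local Lipschitz property. $\square$

**Lemma A.5 (Removing the Smoothing).** *For any observer from step $k_0$, any $j\ge k_0+cd$, and small $\omega>0$, we have for large $d$*
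$$0\le h(y_j+\sqrt\omega Z\mid\mathcal G_j)-h(y_j\mid\mathcal G_j)\le C\omega^{1/3}d.$$

*Proof.* The difference is $I(Z;y_j+\sqrt\omega Z\mid\mathcal G_j)$. It increases if we condition on more variables independent of $Z$. Put $N=\lfloor\sqrt\omega d\rfloor$, and condition on all records and on $y_{j-N}$.

Undo the last $N$ steps, starting from smoothing $w\in\{0,\omega\}$. Undoing a noise move adds $\varsigma_i^2/d$ to the smoothing variance. A record move affects only the entropy of $e\cdot Y$ given $Y^\perp$. At smoothing $w'$, this lies between $\frac12\log(2\pi ew')$ and $\frac12\log(2\pi e(w'+C))$, both before and after the move.

With $\tau\asymp\sqrt\omega$ the total noise variance of these steps, the entropy is therefore
$$\tfrac d2\log\big(2\pi e(w+\tau)\big)+O\Big(\sum_{i\le N}\log(1+Cd/i)\Big).$$
The two values differ by $O(d\sqrt\omega\log(1/\omega))$. $\square$

**Proof of Theorem 3.1.** For a standard observer, $\mathsf h_0(w)\to\frac12\log(2\pi ew)$. By Lemmas A.4 and A.2, $\mathsf h$ converges to the deterministic function $H(t,\omega)$, the least action of a path ending at $(t,\omega)$. By Lemma A.5, $h(y_n\mid z_{\mathcal S})/d\to H(T,0+)$.

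Lower semicontinuity gives $H(T,0+)\ge\mathcal A_\rho(T)$. Conversely, along a minimizer, $H(t,w(t))$ is at most the action accumulated up to time $t$. Let $t\uparrow T$ and use the uniform modulus from Lemma A.5. This gives the reverse inequality. The mutual information follows by comparing with $\mathcal S=\emptyset$. $\square$

**Proof of Theorem 3.2.** We prove in addition that, for regular $T$ and $0<s<T$,
$$H(s,\cdot)\text{ is differentiable at }w(s),\qquad 2\partial_wH(s,w(s))=\frac1{v(s)+w(s)}.\tag{16}$$

*Positivity.* For $t>0$, the function $w-2w^2\partial_wH$ is the limit of $\mathbb E\operatorname{tr}\Gamma/d$, so it is nondecreasing in $w$. Lemma A.5 and concavity give $\partial_wH\le Cw^{-2/3}$ for small $w$, so the function is positive. Thus every supergradient of $H(t,\cdot)$ has the form $1/(2(\tilde v+w))$ with $0<\tilde v\le q$.

*The equations.* Take an optimal pair on $[0,t_1]$ with $w(t_1)>0$. Restrictions of minimizers are such pairs. Define the costate by
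$$\dot J=2\partial_w\mathcal L+J\,\partial_wB,\qquad J(0)=1/w(0).\tag{17}$$
In reversed time the problem has a free endpoint. Pontryagin's principle (Vinter, 2000, Ch. 6) states that $v(t)$ minimizes $\mathcal L+J(t)B/2$ for almost every $t$.

Hold $v(\cdot)$ fixed and vary $w(t)$. The resulting action up to time $t$ majorizes $H(t,\cdot)$, touches it at $w(t)$, and by (17) has derivative $J(t)/2$. So $J(t)/2$ is a supergradient, and $J=1/(\tilde v+w)$ with $\tilde v$ as above.

By Lemma A.1(a), at almost every time either $v=\tilde v$, or $B$ and $\mathcal L$ do not depend on $v$. We may therefore replace $v$ by $\tilde v$. Equation (17) becomes
$$\dot J=2\partial_w\Phi=2\lambda J-2\rho(\partial_wK-\partial_vK).$$
Together with (3), this is (5).

At times of strict concavity, $\dot w$ determines $v$. At other times, (17) does not involve $v$. Hence $J(t)$ is determined by the path $w$ on $[0,t]$.

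*Differentiability.* Approach $w(s)$ from either side by points where $H(s,\cdot)$ is differentiable. Optimal paths to these points have final costate $2\partial_wH$. The paths and costates are uniformly Lipschitz. Any limit path is optimal for $(s,w(s))$, so it equals $w$ by regularity. The limit solves the differential equations in (5) with $v(0)=0$, so its costate is $J$. This proves (16).

*Regularity.* Let $w,w'$ be minimizers for horizons $T<T'$. Suppose they meet in $(0,T)$, and let $t_*$ be the last meeting time. Following $w$ until $t_*$ and $w'$ afterwards gives another minimizer for $T'$. It has the same state and costate as $w$ at $t_*$. Local uniqueness for (5) forces the two to agree just after $t_*$, a contradiction.

Thus $w'>w$ on $(0,T)$. Each non-regular horizon has a nonempty open region between two of its minimizers, and regions for different horizons are disjoint. There are therefore only countably many. For $\rho=0$, equation (3) has only one solution with $w(T)=0$. $\square$

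## B Proofs for Section 4.1

We first show that a record can be postponed slightly at small cost. We then show that all later steps act, in terms of information, like a single Gaussian perturbation. The notation $o_\kappa(1)$ means a quantity whose upper limit in $d$ vanishes as $\kappa\to0$, and similarly for other parameters.

**Lemma B.1 (Stability).** *Let $k'/d\to s'<T$ and $k'-\kappa d\le j\le k'$. Let $y^\circ$ be the run that omits the record $(e,b)$ at step $j$.*

(a) *The difference $D=y_{k'}-y^\circ_{k'}$ is bounded in $L^4$, and*
$$D=f_{k'}(e\cdot y^\circ_{k'},b)\,e+o_\kappa(1)\quad\text{in }L^2.$$
*The same holds if the displacement $f_j(e\cdot y_{j-1},b)e$ is added in deterministic fractions over steps $j,\dots,k'$.*

(b) *Start two runs at step $k'$ from points differing by $D$. The joint laws of the later records and the output have relative entropy at most $C|D|^2$.*

*Proof.* Under common records and noises, differences obey
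$$D_i=D_{i-1}+c_i(e_i\cdot D_{i-1})e_i+u_i,$$
where $|c_i|\le C$ and $u_i$ is the inserted displacement. Since $e_i$ is independent of $D_{i-1}$, a record move multiplies second and fourth moments by at most $1+C/d$. This gives the $L^4$ bound.

The middle term has conditional mean of norm at most $C|D_{i-1}|/d$, and conditional second moment at most $C|D_{i-1}|^2/d$. Its sum over the window is therefore $O(\sqrt\kappa)$ in $L^2$. The same decomposition gives $\mathbb E|y^\circ_{k'}-y^\circ_{j-1}|^2\le C\kappa d$. As $e$ is independent of $y^\circ$, the projection of this vector on $e$ is $O(\sqrt\kappa)$. This proves (a).

For (b), steer one run toward the other. After record move $i$, remove the fraction $1/(n-i+1)$ of the difference by shifting the noise. The runs meet at step $n$. Each shift has second moment at most $C|D|^2/(n-k')^2$, and the noise variance is at least $c/d$. The chain rule bounds the relative entropy by $C|D|^2d/(n-k')$. $\square$

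Call an observer from step $k'$ *$\nu$-close* if its field at $k'$ and that of a standard observer differ by a variable with at most $\exp(\nu d)$ values. That is, one field is generated by the other together with this variable. Write $Y_w=y_{k'}+\sqrt wZ$.

**Lemma B.2 (The Future as Gaussian Noise).** *Let $T$ be regular, $k'/d\to s'\in(0,T)$, and let $\iota>0$ be small. There are $\nu_0>0$ and compact nondegenerate intervals*
$$\Omega_-\subset(w(s')-\iota,\,w(s')),\qquad \Omega_+\subset(w(s'),\,w(s')+\iota)$$
*such that the following hold for $\nu\le\nu_0$.*

(a) *Let $W$ take at most $\exp(\nu d)$ values, and let $\mathcal G$ and $\mathcal G\vee\sigma(W)$ be $\nu$-close. Uniformly in $w_\pm\in\Omega_\pm$,*
$$I(W;Y_{w_+}\mid\mathcal G_n)-o(d)\le I(W;y_n\mid\mathcal G_n)\le I(W;Y_{w_-}\mid\mathcal G_n)+o(d).$$
*This also holds conditionally on events in $\mathcal G_n$ with probability bounded below.*

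(b) *For any $\nu$-close observer, each interval contains points $w_d$ at which Lemma A.3 applies and $\mathbb P(|v-v(s')|>\iota)\to0$.*

*Proof.* By Lemma A.4, every limit satisfies $|\mathcal H(s',\cdot)-H(s',\cdot)|\le\nu$. By (16) and concavity, its supergradients near $w(s')$ are as close as desired to $\partial_wH(s',w(s'))$, once the neighborhood and $\nu$ are small. Choose $\Omega_\pm$ in such a neighborhood. Then (14), (15) and Lemma A.3(a) give (b).

For (a), take a joint limit $(\mathcal H,\mathcal H^W)$. Let $\mathcal C_\omega(u)$ be the least value of $\int_{s'}^T\mathcal L$ along admissible paths from $(s',u)$ to $(T,\omega)$. By Lemma A.2,
$$\mathcal H(T,\omega)=\min_u\{\mathcal H(s',u)+\mathcal C_\omega(u)\},$$
and likewise for $\mathcal H^W$. Let $u$ and $u^W$ be minimizers.

Each is $2\nu$-optimal for the same problem with $H$ in place of $\mathcal H$. By compactness and regularity, both lie between $\Omega_-$ and $\Omega_+$ when $\nu$ and $\omega$ are small. Put $\mathcal D=\mathcal H-\mathcal H^W$, which is nonincreasing in $w$. Using each minimizer as a competitor in the other problem gives
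$$\mathcal D(s',w_+)\le\mathcal D(s',u)\le\mathcal D(T,\omega)\le\mathcal D(s',u^W)\le\mathcal D(s',w_-).$$
These inequalities hold almost surely. We may thus take expectations, with or without the indicator of an event in $\mathcal G_n$. Finally, send $\omega\to0$ using Lemma A.5. $\square$

**Proof of Theorem 4.1.** Let $\mathbb P$ be the law of the run that omits record $k$. Draw independent candidates $z^1,z^2,\dots$. Let $L_i$ be the likelihood ratio of $y_n$ caused by inserting $z^i$, given $z_{\mathcal S}$ and the candidates.

Put $\phi(x)=x\log x$. Lemma B.1(b) bounds $\mathbb E\phi(L_i)$, so the $L_i$ are uniformly integrable. Pass to a subsequence along which they converge jointly in law to $(L_i^\infty)$.

Fix $\theta\in[0,1]$ and let
$$X_i=\theta L_{2i-1}+(1-\theta)L_{2i}.$$
Define $X_i^\infty$ in the same way from $(L_i^\infty)$. Define $X_i^*$ from independent copies of $\Lambda$ at $(s,v(s),w(s))$. We show that
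$$\mathbb E\phi(X_1^\infty)=\mathbb E\phi(X_1^*).\tag{18}$$

*Step 1: upper bound.* Let $k'=k+\lfloor\kappa d\rfloor$. Let $\xi\sim N(0,\tau I_d)$ be the total noise added in steps $k,\dots,k'$. For a record $z=(e,b)$, set
$$\zeta_z=f_k(e\cdot y_{k-1},b),\qquad \ell_z=\exp\Big(\frac{\zeta_z\,e\cdot\xi}\tau-\frac{\zeta_z^2}{2\tau}\Big).$$
Tilting $\mathbb P$ by $\ell_z$ inserts $\zeta_ze$ gradually over this window. Let $\ell=\theta\ell_{z^1}+(1-\theta)\ell_{z^2}$.

Let $\mathcal G$ be the standard observer who also knows the first $n'=\lfloor\nu d\rfloor$ pairs of candidates. Put $\mathcal X=\sigma(y_n)\vee\mathcal G_n$. By Lemma B.1 and Pinsker's inequality,
$$\big\|\mathbb E[\ell\mid\mathcal X]-X_1\big\|_1=o_\kappa(1).\tag{19}$$

Let $\tilde\ell=\min(\ell,R)$. At fixed $\kappa$, we have $\|\ell-\tilde\ell\|_1\to0$ as $R\to\infty$, uniformly in $d$. For each of the $n'$ pairs, toss a coin $W_i$ with success probability $\eta$ times that pair's $\tilde\ell$, where $\eta R\le\frac12$. The coins do not affect the run.

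Choose $w\in\Omega_-$ by Lemma B.2(b), for the observer who knows pairs $2,\dots,n'$ and their coins. Put $\mathcal Y=\sigma(Y_w,W_2,\dots,W_{n'})\vee\mathcal G_n$, and write $\mathrm{Ent}$ for Shannon entropy. Exchangeability, the chain rule and Lemma B.2(a) give
$$\begin{aligned}n'\,\mathrm{Ent}(W_1\mid\mathcal X)&\ge\mathrm{Ent}(W\mid\mathcal X)\\&\ge\mathrm{Ent}(W\mid Y_w,\mathcal G_n)-o(d)\ \ge\ n'\,\mathrm{Ent}(W_1\mid\mathcal Y)-o(d).\end{aligned}$$
The binary entropy of $x$ is $-x\log x+x+O(x^2)$. Expanding, the terms linear in $\tilde\ell$ cancel, and we obtain
$$\mathbb E\phi(\mathbb E[\tilde\ell\mid\mathcal X])\le\mathbb E\phi(\mathbb E[\tilde\ell\mid\mathcal Y])+C\eta R^2+o(1).\tag{20}$$

We now evaluate the right side. Tilting by $\ell_z$ shifts $\xi$ by $\zeta_ze$, shifts $y_{k'}$ by the vector $D$ of Lemma B.1, and leaves $y_{k-1}$ unchanged. The log success probability of each other coin changes by at most $\max|\zeta_z\zeta_{z'}\,e\cdot e'|/\tau$, the maximum being over that coin's two records.

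The expected sum of the squares of these changes is at most $C\nu/\tau^2$. By the Hellinger bound for product measures, the other coins may be tossed from the unshifted run, at a cost $C\sqrt\nu/\tau$ in total variation. The resulting likelihood ratio on $\mathcal Y$ is
$$X^\circ=\mathbb E\big[\exp\big(D\cdot Z/\sqrt w-|D|^2/(2w)\big)\,\big|\,\mathcal Y\big],$$
where $D$ belongs to $z^1$ with probability $\theta$ and to $z^2$ otherwise.

By Lemma B.1(a), $X^\circ$ is within $o_\kappa(1)$ in $L^1$ of the likelihood ratio for applying the record after step $k'$. The first pair is independent of $y_{k'}$ and of the other coins. So Lemma A.3(c) identifies that ratio with the scalar one, at parameters within $\iota+o_\kappa(1)$ of $(s,v(s),w(s))$.

It remains to handle the growth of $\phi$. Let $\phi_A$ equal $\phi$ on $[0,A]$ and continue along its tangent. Then $\mathbb E\phi_A$ is uniformly continuous in $L^1$. The remainder $\phi-\phi_A$ is convex, nondecreasing, and at most $x\log_+(x/A)$.

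Jensen's inequality and the $L^4$ bound on $D$ give $\mathbb E(\phi-\phi_A)(X^\circ)\le C/\log A$, uniformly in $\kappa$. Since $\mathbb E[\tilde\ell\mid\mathcal Y]\le\min(R,\mathbb E[\ell\mid\mathcal Y])$, the same bound holds for $\mathbb E[\tilde\ell\mid\mathcal Y]$ up to $o_\nu(1)$.

Combine these estimates with (19) and (20). Take the limits in the order $d\to\infty$, $\nu\to0$, $\iota\to0$, $\eta\to0$, $R\to\infty$, $\kappa\to0$. The result is
$$\mathbb E\phi_A(X_1^\infty)\le\mathbb E\phi_A(X_1^*)+C/\log A.$$
Letting $A\to\infty$ proves "$\le$" in (18).

This step also works conditionally on events for $z_{\mathcal S}$ with probability bounded below, by Lemma B.2(a). It works conditionally on an event for the two marks if all $n'$ pairs are drawn from the conditioned law. Such conditioning multiplies the $L^1$ errors only by a constant.

*Step 2: lower bound for $\rho>0$.* Choose one of $N$ candidate pairs uniformly, and then one of its records with probabilities $\theta,1-\theta$. The information that the output carries about the index of the pair is
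$$\mathsf I_N(X)=\mathbb E\Big[\frac1N\sum_{i\le N}\phi(X_i)-\phi(\bar X)\Big],\qquad \bar X=\frac1N\sum_{i\le N}X_i.$$
The integrand is continuous and homogeneous of degree one. So $\mathsf I_N$ is uniformly continuous in total variation, and $\mathsf I_N(X)\to\mathsf I_N(X^\infty)$. We claim that
$$\mathsf I_N(X^\infty)\ge\mathsf I_N(X^*).\tag{21}$$

Take $k'=k$, and count $k$ as a known position. At each known position $j\in(k-\kappa d,k]$, generate the record by this procedure from its own $2N$ candidates. Let $W_j$ be the pair index and $V_j$ the choice within the pair. The law of the run is unchanged.

Let $\mathcal G$ know all candidates and the known records outside the window, but not $(W,V)$. Both $\mathcal G$ and $\mathcal G\vee\sigma(W)$ are $\nu$-close when $\kappa\log(2N)<\nu$. Independence of the selectors and Lemma B.2(a), with $w_+=\min\Omega_+$, give
$$\sum_jI(W_j;y_n\mid\mathcal G_n,W_{-j},V_{-j})\ \ge\ I(W;y_n\mid\mathcal G_n)\ \ge\ \sum_jI(W_j;Y_{w_+}\mid\mathcal G_n)-o(d).$$

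The $j$th term on the left is $\mathsf I_N$ for target position $j$. Exchanging the records at $j$ and $k$ turns that experiment into the one for position $k$. By Lemma B.1(a), applied to each of the two records, the exchange moves $y_k$ by $o_\kappa(1)$. By Lemma B.1(b), each term on the left is therefore $\mathsf I_N(X)+o_\kappa(1)$.

On the right, take the smallest term. Increase $w_+$ to a point given by Lemma B.2(b) for the run omitting that record. This only decreases the term. Postpone the record until after step $k$, using Lemma B.1(a), and apply Lemma A.3(c). The term is at least $\mathsf I_N(X^*)-o_\iota(1)-o_\kappa(1)$.

Both sums have $(\rho\kappa+o(1))d$ terms, so (21) follows.

*Step 3: lower bound for $\rho=0$.* Here a linear statistic proves (21). For each of the $2N$ candidate directions $e$, let $S_j=e\cdot\Pi y_j$, where $\Pi$ projects orthogonally to $y^*$.

By rotational symmetry, an ordinary step has conditional drift $-\lambda_jS_{j-1}/d$, where $\lambda_j$ is bounded and converges to $\lambda(t)$. By (P), its conditional variance is $(\beta+o(1))/d$, and covariances between candidates are $o(1/d)$. Fourth moments are $O(d^{-2})$.

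By the martingale central limit theorem, the processes converge to independent Ornstein–Uhlenbeck processes with drift $-\lambda S$ and variance rate $\beta$. The inserted candidate also jumps by $f(mU^*+S,b)$ at time $s$.

Let $\varrho(t)=\exp(-\int_0^t\lambda)$. The adversary can compute the mark and
$$M=m(s)\,e\cdot y^*+\varrho(s)S_0,\qquad O=m(s)\,e\cdot y^*+\frac{\varrho(s)}{\varrho(T)}S_n.$$
These converge in law to $Q'$ for the inserted candidate and to $Q$ for the others, with
$$v=\varrho(s)^2\int_0^s\beta\varrho^{-2},\qquad w=\varrho(s)^2\int_s^T\beta\varrho^{-2}.$$
This is the solution of (5) at $\rho=0$. Data processing and lower semicontinuity of mutual information give (21).

*Step 4: identification.* Since $\mathbb E\phi(\bar X^\infty)\ge0$, inequality (21) implies
$$\mathbb E\phi(X_1^\infty)\ge\mathbb E\phi(X_1^*)-\mathbb E\phi(\bar X^*).$$
The last term vanishes as $N\to\infty$, by the law of large numbers and uniform integrability. This proves (18).

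Now partition the probability space by an event for the first two marks and an event $F_d\in\sigma(z_{\mathcal S})$, and include their indicators in the joint limit. Step 1 gives "$\le$" on each cell of positive limiting probability. The totals agree, so (18) holds on each such cell.

On a cell, let $\pi$ be the law of
$$u=\frac{L_1^\infty-L_2^\infty}{L_1^\infty+L_2^\infty}\in[-1,1]$$
under the weight $(L_1^\infty+L_2^\infty)/2$. It is a probability measure with mean zero. For $0<\theta<1$,
$$\frac{d^2}{d\theta^2}\,\mathbb E\phi(X_1^\infty)=4\int\frac{u^2}{1+(2\theta-1)u}\,\pi(du).$$
Expanding at $\theta=\frac12$ recovers all the remaining moments of $\pi$. So $\pi$ is the corresponding measure for the scalar test.

The privacy curve on the cell is $\mathbb E(L_1-e^\varepsilon L_2)_+$. By uniform integrability it converges to
$$\int\big(1+u-e^\varepsilon(1-u)\big)_+\,\pi(du),$$
which is the claimed limit. This holds for every sequence $F_d$ with probability bounded below. Taking $F_d$ to be the event that the conditional curve is above, or below, the limit by a fixed margin proves convergence in probability.

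Finally, suppose $g$ is bounded and $0\le\gamma\,\partial_ug\le c<2$. For large $d$ the record moves are nonexpansive, and changing one record moves $y_k$ by at most $C$. The coupling in Lemma B.1(b) then uses shifts of norm at most $C/d$. It bounds the Rényi divergence of order $\alpha$ by $C\alpha$ for every dataset, as in Feldman et al. (2018). All powers of the likelihood ratio are thus uniformly integrable, and convergence of the curve gives convergence of the Rényi divergences. $\square$

## C Proofs for Section 4.2

**Proof of Corollary 4.2.** We return to the original coordinates. Given $(M,b)$, the variable $O'$ is Gaussian with variance $(1-\gamma)^2v+w$. Hence
$$K=\frac{\gamma^2\mathcal P_t-\gamma v}{v+w}-\frac12\log(1-\bar\gamma r).$$
Let $\beta_\rho=\gamma^2(\sigma^2+2(1-\rho)\mathcal P_t)$, and let $A(t,r)$ be the bracket in the second equation of (6). Substituting $K$ in (5) gives
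$$\dot v=\beta_\rho-Av,\qquad -\dot w=\beta_\rho+Aw,$$
which is (6). If $r(T-)<1$, then $J$ stays bounded and $w(T)>0$. So $r(T-)=1$.

The function $A$ is nondecreasing in $r$. Thus a larger $J(0)$ gives a larger $J$ at all times, and the gap in $r$ strictly increases. At most one value of $J(0)$ gives $r(T-)=1$, so $T$ is regular.

For part 1, consider the two Gaussian laws of Lin et al. with identity feature covariance. Before the differentiating update, the mean is the gradient flow and the covariance is asymptotically $v(s)I_d/d$, with $v$ from (5) at $\rho=0$. The laws differ only in the plane spanned by the two candidate features, which are asymptotically orthogonal. Undo the deterministic affine drift after time $s$. The later noise then has covariance asymptotically $w(s)I_d/d$. Projecting on the two features gives Gaussian laws whose parameters converge to those of $Q'\otimes Q$ and $Q\otimes Q'$, given the marks and $M$.

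For part 2, (6) gives $\dot r=\gamma^2\sigma^2J$ and $\ddot r=A(r)\dot r$. Integrate once.

For part 3, at $\rho=1$ the function $r$ does not depend on $\sigma$, so $v,w=O(\sigma^2)$. Thus $O-M\to0$, while $O'-M$ has a nondegenerate Gaussian limit. The two laws become mutually singular, and the curve tends to $1$. At $\rho=0$, the label noise keeps $\beta$ bounded below. So $v(s)$ and $w(s)$ have positive limits, and the limiting laws are mutually absolutely continuous. Their curve vanishes as $\varepsilon\to\infty$. $\square$
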